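# Exactness of the LP machine for metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal margin classifier of Hein, Bousquet and Schölkopf may use the distance to every point of a metric space. In practice it is replaced by the LP machine, which uses only distances to the training points. We ask on which spaces this replacement costs nothing. Among geodesic spaces these are exactly the real trees and the circles. In every other geodesic space some sample of four points loses at least a fixed fraction of its margin, and this fraction does not depend on the space. We then bound the loss. For bounded spaces of negative type the margin is at worst squared, and we find the optimal constant. For Hilbertian metrics we determine the optimal lower bound on the LP margin in terms of the SVM margin. Finally, in every metric graph or normed space which is not of negative type, the LP machine is infeasible on some separable sample.

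*Key words:* Classification, maximum margin, representer theorem, Kuratowski embedding, real trees, negative type.

## 1 Introduction

When data are described only by their mutual distances, it is natural to classify a point by a linear combination of its distances to some reference points, called landmarks. Hein, Bousquet and Schölkopf [9] gave this idea a geometric meaning. They embed the metric space isometrically into a Banach space by the Kuratowski map and separate the classes there with maximal margin. The resulting problem admits every point of the space as a landmark. To make it finite one keeps only the training points, which gives the LP machine of Graepel *et al.* [8].

For the Support Vector Machine (SVM) the corresponding reduction is justified by the representer theorem. For the Kuratowski embedding it is only an approximation, and [9] reports that counterexamples to a representer theorem exist. This leaves a question about the input space: *on which metric spaces is the LP machine a maximal margin classifier?*

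The closest earlier results concern kernel expansions with an $\ell^1$ penalty. For kernels with nonsingular Gram matrices, Song, Zhang and Hickernell [13] showed that minimal norm interpolation has a representer theorem if and only if all Lebesgue constants are at most one. They verified this for two kernels in one variable. The best factor in a relaxed representer theorem is again a Lebesgue constant [15]. These criteria involve arbitrary real data on arbitrarily many points, and they do not say which geometries satisfy them. The norm induced by the Kuratowski embedding is studied in [11], and the learnability of the associated function class in [1].

We answer the question for all geodesic spaces, with no assumption of compactness, smoothness or finite dimension. The LP machine is exact on real trees and on circles, and nowhere else. Binary labels on four points suffice to exclude all other spaces. Moreover no geodesic space is almost exact without being exact.

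Since exactness is rare, we also ask how much margin can be lost. For bounded spaces of negative type the loss is at most quadratic. We prove a similar bound against the SVM, whose margin is left uncompared in [9]. Both bounds are sharp. In metric graphs and normed spaces, negative type is also necessary for any guarantee at all.

Section 2 sets up the two margins. Section 3 contains the classification, and Section 4 the quantitative results. A technical lemma on triangles is proved in Appendix A.

## 2 The general setting

### 2.1 Landmarks and margins

Let $(\mathcal X,d)$ be a metric space and write $d_z=d(\cdot,z)$. A *sample* $T$ consists of two disjoint, finite, nonempty sets $T_+,T_-\subset\mathcal X$. We also write $T$ for their union. For a set of landmarks $Z\subset\mathcal X$ let
$$\mathcal F_Z=\Big\{\sum_{i=1}^m\beta_id_{z_i}:\ m\in\mathbb N,\ z_i\in Z,\ \sum_i|\beta_i|\le1\Big\},\qquad 
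\rho_Z(T)=\sup_{f\in\mathcal F_Z}\Big(\min_{T_+}f-\max_{T_-}f\Big).$$
Thus we measure a margin by the full width of the separating slab.

All measures below are real and finitely supported. A measure is *balanced* if its total mass is zero. The *potential* of a measure $\sigma$ is
$$U^\sigma(z)=\sum_x\sigma(x)\,d(x,z).$$
Let $\Sigma(T)$ be the set of measures $p-q$, where $p$ and $q$ are probability measures on $T_+$ and $T_-$ respectively.

**Lemma 1** *For every sample $T$ and every nonempty $Z$,*
$$\rho_Z(T)=\min_{\sigma\in\Sigma(T)}\ \sup_{z\in Z}|U^\sigma(z)|.\tag{1}$$

**Proof** We have $\min_{T_+}f-\max_{T_-}f=\min_{\sigma\in\Sigma(T)}\int f\,d\sigma$ and $\sup_{f\in\mathcal F_Z}\int f\,d\sigma=\sup_Z|U^\sigma|$. The pairing is bilinear, both sets are convex and $\Sigma(T)$ is compact, so the minimax theorem in $\mathbb R^T$ applies. □

The two cases of interest are
$$\rho_K(T):=\rho_{\mathcal X}(T),\qquad \rho_{LP}(T):=\rho_T(T).$$
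Let $\Phi_x=d_x-d_{x_0}$ be the Kuratowski embedding. For balanced $\sigma$ we have $U^\sigma=\sum_x\sigma(x)\Phi_x$. By (1), $\rho_K$ is therefore the distance between the convex hulls of the embedded classes, which is the maximal margin of [9]. The LP machine, with labels $y_x=\pm1$ on $T_\pm$, is
$$\min_{\beta,c}\sum_{w\in T}|\beta_w|\qquad\text{subject to:}\quad y_x\Big(\sum_{w\in T}\beta_wd(x,w)+c\Big)\ge1,\quad\forall x\in T.$$
Its optimal value is $2/\rho_{LP}$, and it is infeasible if $\rho_{LP}=0$. Since all functions in $\mathcal F_{\mathcal X}$ are 1-Lipschitz,
$$0\le\rho_{LP}\le\rho_K\le d(T_+,T_-).$$

### 2.2 Exactness and limits of spaces

**Definition 1** *The space $\mathcal X$ is* exact *if $\rho_{LP}=\rho_K$ for all samples. We denote by $\kappa(\mathcal X)$ the largest $\kappa\in[0,1]$ such that $\rho_{LP}\ge\kappa\rho_K$ for all samples of at most four points.*

Four is the first size at which a loss is possible. Indeed, if one class is a single point $x$, then $d_x$ or $-d_x$ attains the margin $d(T_+,T_-)$.

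The number $\kappa(\mathcal X)$ is invariant under rescaling of the metric. It also passes to ultralimits, for which we refer to [7]. Fix a non-principal ultrafilter on $\mathbb N$. In connection with ultralimits, "lim" and "almost all $n$" refer to this ultrafilter. The ultralimit of pointed spaces $(\mathcal X_n,o_n)$ consists of the sequences $(x_n)$ with $d(x_n,o_n)$ bounded. The distance is $\lim d(x_n,y_n)$, and sequences at distance zero are identified.

**Lemma 2** *If $\mathcal Y$ is an ultralimit of the spaces $\mathcal X_n$, then $\kappa(\mathcal Y)\ge\lim\kappa(\mathcal X_n)$.*

**Proof** Let $T\subset\mathcal Y$ be a sample of at most four points and let $Z\supset T$ be finite. Choosing representatives gives samples $T_n\subset Z_n\subset\mathcal X_n$ for almost all $n$, and $\rho_{LP}(T_n)\ge\kappa(\mathcal X_n)\rho_{Z_n}(T_n)$. By (1) both margins are continuous functions of the distance matrix. Pass to the limit and take the supremum over $Z$. □

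## 3 Exactness in geodesic spaces

A *geodesic* is an isometric map of a compact interval into $\mathcal X$, and $\mathcal X$ is *geodesic* if any two points are joined by one. Ultralimits of geodesic spaces are geodesic. A *circle* is a space $\mathbb R/2\ell\mathbb Z$, $\ell>0$, with the arc length metric. The antipode of a point $x$ of a circle is written $\bar x$.

A *real tree* is a space in which any two points are joined by a unique geodesic, and in which two geodesics meeting only at a common endpoint together form a geodesic. Equivalently, it is a geodesic space in which every geodesic triangle is a tripod. In a real tree every path contains the geodesic between its endpoints. See [7] for these standard facts.

**Theorem 1** *There is a constant $\kappa_0<1$ such that, for every geodesic space $\mathcal X$, the following are equivalent.*

(a) *$\mathcal X$ is a real tree or a circle.*

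(b) *For every balanced $\sigma\ne0$, the supremum of $|U^\sigma|$ is attained on the support of $\sigma$.*

(c) *$\mathcal X$ is exact.*

(d) *$\kappa(\mathcal X)>\kappa_0$.*

Lemma 1 gives (b) ⇒ (c), and (c) ⇒ (d) is clear. We first prove (a) ⇒ (b). The implication (d) ⇒ (a) then takes two steps.

### 3.1 Trees and circles

**Proposition 1** *Real trees and circles satisfy* (b).

**Proof** In a real tree let $S$ be the finite subtree spanned by the support of $\sigma$. Take as its vertices the support and the branch points. If $z'$ is the point of $S$ nearest to $z$, then $d_z-d_{z'}$ is constant on $S$, so $U^\sigma(z)=U^\sigma(z')$.

On each edge of $S$ the potential is affine. At a vertex $v$ outside the support, its slope into a component $B$ of $S\setminus\{v\}$ is $-2\sigma(B)$. These slopes sum to zero. If $v$ is a maximum point they all vanish, so the neighbouring vertices are maximum points too. Hence the maximum is attained on the support. The same holds for the minimum.

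On a circle $d_z+d_{\bar z}=\ell$, so $U^\sigma(\bar z)=-U^\sigma(z)$. The support and its antipodes cut the circle into arcs on which $U^\sigma$ is affine. Thus $|U^\sigma|$ is maximal at a point of the support or at the antipode of one, and these two values agree. □

**Remark 1** Property (b) gives a representer theorem for every loss, and in particular for the soft margin problem. Let $f(x)=\langle w',\Phi_x\rangle$ with $\|w'\|\le1$. By (b), $\int f\,d\sigma\le\max_T|U^\sigma|$ for all balanced $\sigma$ on $T$. The separation theorem in $\mathbb R^T$ then shows that $f$ agrees on $T$, up to a constant, with an element of $\mathcal F_T$.

### 3.2 First step: spaces which lose nothing on four points

**Proposition 2** *A geodesic space with $\kappa(\mathcal X)=1$ is a real tree or a circle.*

The proof rests on three lemmas, in which we assume that $\mathcal X$ is geodesic and $\kappa(\mathcal X)=1$. For two geodesics $\gamma,\gamma':[0,L]\to\mathcal X$ with a common starting point we put
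$$h(t)=d(\gamma(t),\gamma'(t)).$$

**Lemma 3** *For all $r,s\in[0,L]$,*
$$d(\gamma(r),\gamma'(s))=\min\{h(r),h(s)\}+|r-s|.\tag{2}$$
*In particular the left side is symmetric in $r$ and $s$.*

**Proof** Let $\varepsilon=s-r>0$, and put $b=\gamma(r)$, $b'=\gamma'(r)$, $a=\gamma(s)$, $a'=\gamma'(s)$. Write
$$A=d(a,a'),\quad B=d(b,b'),\quad P=d(a,b'),\quad Q=d(a',b).$$
By the triangle inequality, $P$ and $Q$ lie between $\varepsilon$ and $\min\{A,B\}+\varepsilon$. We must show that both equal the upper bound, and may assume $A,B>0$.

Take $T_+=\{a,a'\}$ and $T_-=\{b,b'\}$. The landmark $\gamma(0)$ gives $\rho_K\ge\varepsilon$. Hence some $f=\sum_{w\in T}\beta_wd_w$ with $\sum|\beta_w|\le1$ has margin at least $\varepsilon$. As $f$ is 1-Lipschitz, this forces
$$f(a)-f(b)=f(a')-f(b')=\varepsilon,\qquad f(b)=f(b').$$
The first two equalities imply that, whenever $\beta_w\neq0$, the function $\operatorname{sgn}(\beta_w)d_w$ increases by exactly $\varepsilon$ both from $b$ to $a$ and from $b'$ to $a'$. For the four possible landmarks this has the following consequences.

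| $w$ | sign of $\beta_w$ | identity | contribution to $f(b')-f(b)$ |
|---|---|---|---|
| $b$ | $+$ | $Q=B+\varepsilon$ | $\beta_bB>0$ |
| $a'$ | $-$ | $Q=A+\varepsilon$ | $-\beta_{a'}A>0$ |
| $b'$ | $+$ | $P=B+\varepsilon$ | $-\beta_{b'}B<0$ |
| $a$ | $-$ | $P=A+\varepsilon$ | $\beta_aA<0$ |

The contributions sum to zero, and $\beta\ne0$. So one of the first two rows occurs, and so does one of the last two. Hence $P,Q\ge\min\{A,B\}+\varepsilon$. □

Identity (2) holds for every starting point. Moving the starting point determines the shape of $h$.

**Lemma 4** *If $h$ attains its maximum $H$ at $t^*$, then*
$$h(t)=\max\{0,\ H-2|t-t^*|\}.\tag{3}$$

**Proof** Let $r\ne t^*$ with $h(r)>0$, and let $e=\operatorname{sgn}(t^*-r)$. Join $b=\gamma(r)$ to $b'=\gamma'(r)$ by a geodesic $\eta$. By (2), the path from $b'$ along $\eta$ to $b$ and then along $\gamma$ to $\gamma(t^*)$ is a geodesic. So is the path from $b$ along $\eta$ to $b'$ and then along $\gamma'$ to $\gamma'(t^*)$.

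Let $0<\delta\le\min\{h(r)/2,\,|t^*-r|/4\}$, and let $m$ be the point of $\eta$ at distance $u=h(r)/2+\delta$ from $b$. Its distance from $b'$ is $u-2\delta$. Following the two paths from $m$ onward gives geodesics $\alpha,\alpha'$ which start at $m$ and satisfy
$$\alpha(u+t)=\gamma(r+et),\qquad\alpha'(u+t)=\gamma'(r+e(t+2\delta)),\qquad 0\le t\le2\delta.$$
The symmetry in Lemma 3, applied to $\alpha$ and $\alpha'$, yields
$$h(r+2e\delta)=d(\alpha(u+2\delta),\alpha'(u))=d(\alpha(u),\alpha'(u+2\delta))=d(b,\gamma'(r+4e\delta))=h(r)+4\delta.$$
Thus wherever $h$ is positive it increases towards $t^*$ with slope 2. Since $h$ is continuous, (3) follows. □

**Lemma 5** *Let $c:[0,\ell]\to\mathcal X$ and $\omega$ be nonconstant geodesics which start at $p$ and meet only there. For every $t\in(0,\ell)$ there is $\varepsilon>0$ with $d(c(t),\omega(\varepsilon))=t+\varepsilon$.*

**Proof** Call $t$ good if such an $\varepsilon$ exists. The equality says that the path from $c(t)$ through $p$ to $\omega(\varepsilon)$ is a geodesic, so it persists when $t$ or $\varepsilon$ is decreased. By (3), $d(c(t),\omega(t))=2t$ for small $t$, so small $t$ are good. It remains to show that $2t$ is good whenever $t$ is good and $2t<\ell$.

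Start at $c(t)$. Let $\gamma$ run back to $p$ and then along $\omega$, and let $\gamma'$ run forward along $c$. Both are geodesics on $[0,t+\varepsilon]$ for small $\varepsilon$. For this pair $h(t)=2t$ and
$$h(t+\delta)=d(\omega(\delta),c(2t+\delta))\ge2t,\qquad0\le\delta\le\varepsilon.$$
By (3) we must have $h(t+\delta)=2t+2\delta$ for small $\delta>0$. So $2t+\delta$ is good, and hence $2t$ is good. □

**Proof** [Proposition 2] *Case 1: geodesics are unique.* By Lemma 5, two geodesics meeting only at a common endpoint form a local geodesic. It therefore suffices to show that every local geodesic on a compact interval is a geodesic.

Suppose one is not. All its sufficiently short subpaths are geodesics, so repeated bisection gives a subpath which is not a geodesic although its two halves are. Parametrize these halves from the midpoint as $\gamma,\gamma':[0,L]\to\mathcal X$. Then $h(t)=2t$ for small $t$ and $h(L)<2L$. By (3), $H=2t^*$ and $0<t^*<L$.

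Choose $s$ with $t^*<s<\min\{L,2t^*\}$ and put $r=2t^*-s$. Then $0<r<s$ and $h(r)=h(s)=2r$, so (2) gives $d(\gamma(s),\gamma'(r))=r+s$. There are two paths of this length from $\gamma(s)$ to $\gamma'(r)$. One runs back along $\gamma$ and then out along $\gamma'$. The other follows a geodesic to $\gamma'(s)$ and then runs back along $\gamma'$. They reach $\gamma'(r)$ from opposite sides, which contradicts uniqueness. Hence $\mathcal X$ is a real tree.

*Case 2: two distinct geodesics have the same endpoints.* For this pair $H>0$ and $h(0)=h(L)=0$. Restrict both geodesics to $[t^*-H/2,\,t^*+H/2]$ and shift this interval to $[0,\ell]$, where $\ell=H$. Then (2) and (3) give
$$d(\gamma(r),\gamma'(s))=\min\{r+s,\ 2\ell-r-s\}.$$
So the two arcs form an isometrically embedded circle $C$ of length $2\ell$.

Suppose there is a point outside $C$. Join a nearest point $p\in C$ to it by a geodesic $\omega$, which meets $C$ only at $p$. Parametrize $C$ by arc length as $c:\mathbb R/2\ell\mathbb Z\to C$ with $c(0)=p$. Lemma 5, applied to both half circles, gives $\varepsilon\in(0,\ell/3)$ such that
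$$d(c(\pm t),\omega(\delta))=t+\delta,\qquad0\le t\le2\ell/3,\quad0\le\delta\le\varepsilon.$$
Start at $c(2\ell/3)$. Let $\gamma$ run back to $p$ and then along $\omega$, and let $\gamma'(t)=c(2\ell/3+t)$. Both are geodesics on $[0,2\ell/3+\varepsilon]$. For $0\le\delta\le\varepsilon$,
$$h(2\ell/3+\delta)=d\big(\omega(\delta),\,c(-(2\ell/3-\delta))\big)=2\ell/3.$$
But by (3), $h$ cannot be constant and positive on an interval. Hence $\mathcal X=C$. □

### 3.3 Second step: the gap

Proposition 2 and Lemma 2 do not by themselves give (d) ⇒ (a). For instance, circles with ever shorter segments attached converge to a circle. The next lemma detects such a segment regardless of its length.

**Lemma 6** *Let $a,b,a',b'$ be distinct points lying in this order on a geodesic, with $d(a,b)=d(a',b')=\varepsilon$. Then the sample $T_+=\{a,a'\}$, $T_-=\{b,b'\}$ has $\rho_{LP}\le\varepsilon/2$.*

**Proof** Let $L=d(a,a')>\varepsilon$ and $\tau=\varepsilon/(2L)$, and take
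$$\sigma=\tfrac{1-\tau}2(\delta_a-\delta_{b'})+\tfrac{1+\tau}2(\delta_{a'}-\delta_b)\in\Sigma(T).$$
Then $U^\sigma(a)=-U^\sigma(b')=\tau L-\varepsilon=-\varepsilon/2$ and $U^\sigma(b)=-U^\sigma(a')=\tau(L-\varepsilon)\in(0,\varepsilon/2)$. Apply (1). □

The *slimness* of a geodesic triangle is the least $\delta$ such that each side lies within distance $\delta$ of the union of the other two. A triangle $xyz$ has slimness zero exactly when it is a tripod. In that case the two sides at $x$ share an initial segment of length $\frac12(d(x,y)+d(x,z)-d(y,z))$.

The following lemma is a form of the standard argument, going back to Gromov, that a space whose asymptotic cones are trees is hyperbolic [7]. Its proof is in Appendix A.

**Lemma 7** *Suppose a geodesic space contains a triangle of slimness $\delta>0$. Then there are a geodesic $[x',y']$, a point $o$ on it, and a path from $x'$ to $y'$ of length at most $26\delta$ which stays at distance at least $\delta$ from $o$.*

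**Proof** [Theorem 1, (d) ⇒ (a)] If no $\kappa_0$ works, there are geodesic spaces $\mathcal X_n$ with $\kappa(\mathcal X_n)\to1$, none of which is a real tree or a circle. By Lemma 2 and Proposition 2, every ultralimit of rescaled copies of these spaces is a real tree or a circle.

*The spaces converge to a circle.* Each $\mathcal X_n$ contains a triangle of positive slimness. Rescale so that this slimness is 1, and take the point $o_n$ of Lemma 7 as base point. In the ultralimit $\mathcal Y$, the limit of the paths of Lemma 7 avoids a point of a geodesic between its endpoints. So $\mathcal Y$ is not a real tree. It is therefore a circle, of length $2\ell$ say.

For almost all $n$, the space $\mathcal X_n$ lies within distance $\ell+1$ of $o_n$. Otherwise geodesics from $o_n$ would give a point of $\mathcal Y$ at distance $\ell+1$ from the base point. Thus every sequence $x_n\in\mathcal X_n$ has a limit in $\mathcal Y$.

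*Slim triangles are tripods.* We claim that there is $r>0$ such that, for almost all $n$, every triangle in $\mathcal X_n$ of slimness less than $r$ is a tripod. If not, there are triangles of slimness $\delta_n>0$ with $\lim\delta_n=0$. Rescale by $1/\delta_n$ and choose new base points by Lemma 7. As before, the ultralimit is not a real tree. It is also unbounded, since the $\mathcal X_n$ are geodesic and have diameter at least 1. So it is not a circle either, which is a contradiction.

A triangle in $\mathcal Y$ whose vertices lie in an arc of length less than $\ell$ has slimness zero. The claim therefore implies:

(∗) If the vertices of triangles in $\mathcal X_n$ converge to points of an arc of length less than $\ell$, then almost all of these triangles are tripods.

*There is a branch point.* By the claim, for almost all $n$ every triangle with sides shorter than $r$ is a tripod. Each open ball of radius $r/2$ is then convex and is a real tree. If none of these trees branches, they are all intervals. In that case $\mathcal X_n$ is a connected metrizable one-dimensional manifold, possibly with boundary. Being geodesic, it is isometric to an interval or a circle, which was excluded. So for almost all $n$ there are three nonconstant geodesics which start at a point $b_n$ and pairwise meet only there.

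*The branch point loses half of a margin.* Parametrize $\mathcal Y$ by arc length as $c:\mathbb R/2\ell\mathbb Z\to\mathcal Y$ with $c(0)=\lim b_n$. Choose points $z_n,w_n$ with limits $c(2\ell/3)$ and $c(3\ell/2)$, and a geodesic $[z_n,w_n]$. Let $b'_n$ be its point at distance $d(z_n,b_n)$ from $z_n$. Then $\lim b_n'=c(4\ell/3)$.

Fix geodesics $[b_n,z_n]$ and $[b_n,b'_n]$. One of the three geodesics at $b_n$ shares an initial segment with neither of them. On it choose $a_n$ at distance $\varepsilon_n>0$ from $b_n$, where $\varepsilon_n\to0$. Let $a'_n$ be the point of $[b'_n,w_n]\subset[z_n,w_n]$ at distance $\varepsilon_n$ from $b'_n$.

Form the triangles $b_nz_na_n$, $b_nb'_na_n$ and $b'_nw_nb_n$, using the sides already chosen. By (∗) they are tripods for almost all $n$. The first two give
$$d(z_n,a_n)=d(z_n,b_n)+\varepsilon_n,\qquad d(b'_n,a_n)=d(b'_n,b_n)+\varepsilon_n.$$
In the third, the sides at $b'_n$ share a segment whose length tends to $\ell/6$. Hence $a_n'\in[b_n,b'_n]$, and $a_n,b_n,a'_n,b'_n$ lie in this order on a geodesic.

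For $T_+=\{a_n,a_n'\}$ and $T_-=\{b_n,b_n'\}$, Lemma 6 gives $\rho_{LP}\le\varepsilon_n/2$, while the landmark $z_n$ gives $\rho_K\ge\varepsilon_n$. So $\kappa(\mathcal X_n)\le1/2$ for almost all $n$, a contradiction. □

### 3.4 Restoring exactness by a uniform local isometry

For a metric which is trusted only at small scales, [9] allows a *uniform local isometry* before the embedding. This is a uniform homeomorphism whose local distortion equals one at every point. On networks this freedom is enough to recover exactness.

A *metric graph* is a finite connected graph whose edges are segments of positive length, with the shortest path metric $d$. Regard each edge as a wire whose resistance is its length, and let $R(x,y)$ be the effective resistance between two points. We use the following classical facts (see [2]). The function $R$ is a metric, and $R\le d$. Moreover
$$R(x,z)=R(x,o)+R(z,o)-2j_o(x,z),$$
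where $j_o(x,\cdot)$ is the voltage of a unit current from $x$ to a grounded point $o$.

**Proposition 3** *For every metric graph, the identity $(\mathcal X,d)\to(\mathcal X,R)$ is a uniform local isometry, and $(\mathcal X,R)$ is exact.*

**Proof** The identity is a continuous bijection on a compact space, hence a uniform homeomorphism. Let $y$ lie at distance $t$ along an edge segment of length $\lambda$ which starts at $x$. Short-circuiting the ends of this segment gives $R(x,y)\ge t(1-t/\lambda)$. So $R(x,y)/d(x,y)\to1$ as $y\to x$.

For balanced $\sigma$, the potential with respect to $R$ equals $-2\sum_x\sigma(x)j_o(x,\cdot)$ plus a constant. It is piecewise affine. The currents at $o$ cancel, so by Kirchhoff's law the outgoing slopes sum to zero at each point outside the support of $\sigma$. As in Proposition 1, the maximum and the minimum are attained on the support. Now apply Lemma 1. □

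In particular, the assumption in Theorem 1 that the metric is geodesic cannot be dropped.

## 4 Measuring the loss of margin

In general no constant fraction of the margin survives. In the Euclidean plane take $T_\pm=\{(i/n,\pm\varepsilon/2):1\le i\le n\}$ with $\varepsilon=n^{-2}$. Landmarks far down the vertical axis give $\rho_K=\varepsilon$. Uniform weights in (1) give $\rho_{LP}\le\varepsilon/n+n\varepsilon^2/2=3\varepsilon/(2n)$. We therefore look for nonlinear bounds.

### 4.1 Spaces of negative type

The *energy* of a balanced measure is $E(\sigma)=-\int U^\sigma d\sigma$. The space has *negative type* if $E(\sigma)\ge0$ for all balanced $\sigma$. This holds whenever $d$ is the square of a Hilbertian metric. By a theorem of Schoenberg [12], it also holds whenever $d$ is Hilbertian.

**Theorem 2** *If $\mathcal X$ has negative type and finite diameter $\Delta$, then for every sample*
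$$\rho_{LP}\ge\frac{\rho_K^2}{4\Delta}.$$
*The constant 4 cannot be decreased.*

A similar squaring occurs when a positive definite kernel is used as a similarity function, as shown by Srebro [14] and by Balcan, Blum and Srebro [3]. The inequality has the same Hilbert space origin, although here both margins are of $\ell^1$ type.

**Proof** Let $\sigma=p-q$ attain $u=\rho_{LP}\le\Delta$ in (1). Put $P=\int U^\sigma dp$, $Q=\int U^\sigma dq$ and $m=(P+Q)/2$. Then $E(\sigma)=Q-P\ge0$, so
$$|m|+E(\sigma)/2=\max\{|P|,|Q|\}\le u.$$
For $z\in\mathcal X$ the measure $\tau=\delta_z-(p+q)/2$ is balanced, and $E(\tau)\le2\Delta$. The Cauchy–Schwarz inequality for $E$ gives $|U^\sigma(z)-m|^2\le E(\sigma)E(\tau)$. Hence
$$|U^\sigma(z)|\le|m|+2\sqrt{(u-|m|)\Delta}\le2\sqrt{u\Delta},$$
because the middle expression decreases in $|m|\in[0,u]$. By (1), $\rho_K\le2\sqrt{u\Delta}$.

For optimality let $0<t\le1/2$, and take orthonormal vectors $e_0$ and $e_i^\pm$, $1\le i\le n$. Put
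$$T_\pm=\{\pm\tfrac t2e_0+\sqrt t\,e_i^\pm:1\le i\le n\},\qquad\mathcal X=T\cup\{e_0\},\qquad d(x,y)=\|x-y\|^2.$$
The distances are $2t$ within a class and $2t+t^2$ between the classes. The point $e_0$ has distance $1+t^2/4$ from $T_+$ and distance $\Delta=1+2t+t^2/4$ from $T_-$. So $d$ is a metric, and it has negative type. The landmark $e_0$ gives $\rho_K\ge2t$, and uniform weights give $\rho_{LP}\le t^2+2t/n$. Let $n\to\infty$ and then $t\to0$. □

### 4.2 Comparison with the Support Vector Machine

For a Hilbertian metric let $\rho_H$ be the SVM margin, that is, the distance between the convex hulls of the two classes in Hilbert space. The SVM is built from $d^2$ and the LP machine from $d$, so the results of [3,14] do not compare them directly.

**Theorem 3** *If $d$ is Hilbertian and the sample has diameter $\Delta$, then*
$$\rho_K\ \ge\ \rho_{LP}\ \ge\ \Delta-\sqrt{\Delta^2-\rho_H^2}\ \ge\ \frac{\rho_H^2}{2\Delta}.$$
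*For given $0<\rho_H<\Delta$, the bound $\Delta-\sqrt{\Delta^2-\rho_H^2}$ is best possible, both for $\rho_{LP}$ and for $\rho_K$.*

**Proof** Let $\rho=\rho_H>0$. There is a unit vector $e$ with $\langle x-y,e\rangle\ge\rho$ for all $x\in T_+$ and $y\in T_-$. Hence
$$\|x-y-\rho e\|^2\le\|x-y\|^2-\rho^2.$$
Given $\sigma=p-q\in\Sigma(T)$, obtain $\sigma'$ by translating $q$ by $\rho e$. This leaves the distances within each class unchanged, and $E(\sigma')\ge0$. The function $t-\sqrt{t^2-\rho^2}$ decreases for $t\ge\rho$, so
$$E(\sigma)\ge E(\sigma)-E(\sigma')=2\sum_{x,y}p(x)q(y)\big(\|x-y\|-\|x-y-\rho e\|\big)\ge2\Big(\Delta-\sqrt{\Delta^2-\rho^2}\Big).$$
Since $E(\sigma)\le2\max_T|U^\sigma|$, the bound follows from (1).

For optimality put $D=\sqrt{\Delta^2-\rho^2}$. With orthonormal $e_0,\dots,e_n$, $n\ge2$, take
$$T_\pm=\{\pm\tfrac\rho2e_0+\tfrac D{\sqrt2}e_i:1\le i\le n\},\qquad\mathcal X=T.$$
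This sample has diameter $\Delta$ and SVM margin $\rho$. Uniform weights give $\rho_K=\rho_{LP}\le(1-1/n)(\Delta-D)+\rho/n$. Let $n\to\infty$. □

There is no bound in the other direction, since three collinear points with alternating labels have $\rho_H=0<\rho_{LP}$.

### 4.3 Total loss of the margin

We say that the LP machine *fails* on $\mathcal X$ if some sample has $\rho_{LP}=0<\rho_K$.

**Theorem 4** *Let $\mathcal X$ be a metric graph or a real normed space. The LP machine fails on $\mathcal X$ if and only if $\mathcal X$ is not of negative type. For a metric graph it then fails on a sample of four points.*

Campbell, Hendrey, Lund and Tompkins [6] proved that a metric graph has negative type if and only if it contains no theta, that is, no two points joined by three internally disjoint paths. We use only the "if" part. Among normed spaces, $\ell_p^3$ with $2<p<\infty$ is not of negative type (see [10]). Singular distance matrices for $p$-norms with $p>2$ were found by Baxter [4]. Failure requires a null vector with the additional properties in the next lemma.

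**Lemma 8** *Let $\sigma$ be balanced, and suppose that $U^\sigma$ vanishes on the support of $\sigma$ but not everywhere. Then the LP machine fails on a sample contained in this support.*

**Proof** Replace $\sigma$ by a measure with the same properties and minimal support. Let $T_\pm$ be the sets where it is positive and negative. By (1), $\rho_{LP}=0$. If also $\rho_K=0$, then $U^\tau\equiv0$ for some $\tau\in\Sigma(T)$. Subtracting a suitable multiple of $\tau$ from $\sigma$ reduces the support and preserves the potential, which contradicts minimality. □

**Proof** [Theorem 4] If $\rho_K>0$, then $\rho_Z>0$ for some finite $Z\supset T$. When $\mathcal X$ has negative type, Theorem 2 applied to $Z$ gives $\rho_{LP}>0$. It remains to prove the converse.

*Metric graphs.* Suppose $\mathcal X$ is not of negative type, and subdivide the edges so that the graph is simple. It contains a theta, so one of its maximal 2-connected subgraphs is not a cycle. Let $C$ be a shortest cycle in this subgraph. Then $C$ is an isometrically embedded circle, since a shortcut would give a shorter cycle. By 2-connectivity there is a path $\Gamma$ which joins distinct vertices $p,q\in C$ and otherwise avoids $C$.

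Let $V$ be the set of vertices on $C$. For $z\in\Gamma$ and $x\in C$,
$$d_z(x)=\min_{v\in V}\big(d(z,v)+d(v,x)\big).$$
So $d_z|_C$ is piecewise affine with slopes $\pm1$, and its local minima lie in $V$. If $d_z(x)+d_z(\bar x)$ is independent of $x$, then its local maxima lie at antipodes of $V$. Up to additive constants there are only finitely many such functions. If this happened for all $z\in\Gamma$, continuity in $z$ would make $d_p-d_q$ constant on $C$, which is false.

Hence there are $z\in\Gamma$ and $x,y\in C$ such that $\sigma=\delta_x+\delta_{\bar x}-\delta_y-\delta_{\bar y}$ has $U^\sigma(z)\ne0$. This potential vanishes on $C$, so Lemma 8 applies.

*Normed spaces.* Assume that the LP machine does not fail. We use the kernel
$$k(x,y)=\|x+y\|-\|x-y\|,$$
whose positivity was studied by Buja, Logan, Reeds and Shepp [5]. For any measure $\mu$, the odd function $k\mu=\sum_x\mu(x)k(x,\cdot)$ is the potential of the balanced measure $\sum_x\mu(x)(\delta_{-x}-\delta_x)$. By Lemma 8,
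$$k\mu=0\ \text{ on the support of }\mu\quad\Longrightarrow\quad k\mu\equiv0.\tag{4}$$

We show that $k$ is positive semidefinite. If not, let $S\cup\{x^*\}$, with $x^*\notin S$, be a smallest set carrying a measure on which the quadratic form of $k$ is negative. The set $S$ is nonempty because $k(x,x)=2\|x\|\ge0$. The matrix $M=k|_{S\times S}$ is positive semidefinite. It is also invertible. Indeed, a null vector $\mu$ would satisfy $k\mu\equiv0$ by (4), and subtracting a multiple of it would remove a point from the support of the negative measure.

Put $k_x=(k(x,v))_{v\in S}$ and consider the Schur complement
$$s(x,y)=k(x,y)-k_x^{\top}M^{-1}k_y.$$
Then $s(x^*,x^*)<0$. The function $s(x,\cdot)$ vanishes on $S$ and has the form $k\mu$ with $\mu$ supported in $S\cup\{x\}$. So if $s(x,x)=0$, then $s(x,\cdot)\equiv0$ by (4). For such an $x$ and every $y$,
$$\begin{aligned}s(y,y)&=s(x,x)+s(y,y)-2s(x,y)\\&=2\big(\|x\|+\|y\|-\|x+y\|+\|x-y\|\big)-(k_x-k_y)^\top M^{-1}(k_x-k_y)\\&\ge2\|x-y\|-C_S\|x-y\|^2,\end{aligned}$$
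where $C_S$ depends only on $S$. Consequently the closed set $\{x:s(x,x)\ge0\}$ is also open. It contains $S$ but not $x^*$, which contradicts the connectedness of $\mathcal X$. So $k$ is positive semidefinite.

Now let $\sigma\neq0$ be balanced. In the span of its support choose a vector $v$ at which the norm of this finite-dimensional space is differentiable, with derivative $\varphi$. Positivity of $k$ on the translate of $\sigma$ by $tv$ gives
$$0\le E(\sigma)+\sum_{x,y}\sigma(x)\sigma(y)\,\|2tv+x+y\|.$$
As $t\to\infty$ we have $\|2tv+x+y\|=2t\|v\|+\varphi(x)+\varphi(y)+o(1)$. Since $\sigma$ is balanced, the double sum tends to zero. Hence $E(\sigma)\ge0$, and $\mathcal X$ has negative type. □

## 5 Conclusion and perspectives

We have determined the geodesic spaces in which the training points suffice as landmarks. They are the real trees, where potentials are harmonic away from the sample, and the circles, where the additional extrema are mirror images of sample points. In every other geodesic space a loss is visible on four points. For bounded spaces of negative type the loss is at most quadratic, whereas in all other metric graphs and normed spaces it can be total. Unlabelled landmarks can then decide whether the linear program is feasible at all.

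Two questions remain open. The constant $\kappa_0$ comes from a compactness argument, and we have no numerical value for it. Lemma 6 suggests asking whether $1/2$ is admissible. We also do not know which geodesic spaces retain some constant fraction of the margin on samples of every size.

## A Detours in geodesic triangles

**Proof** [Lemma 7] Rescale so that $\delta=1$. Label the vertices $x,y,z$ so that some $o\in[x,y]$ has distance exactly 1 from $\Gamma=[x,z]\cup[y,z]$. Let $x'\in[x,o]$ be at distance $\min\{2,d(x,o)\}$ from $o$, and define $y'\in[o,y]$ likewise.

Join $x'$ and $y'$ to nearest points of $\Gamma$. These two connecting geodesics have length at most 1. They stay at distance at least 1 from $o$, because each is either a single point of $\Gamma$ or starts at distance 2 from $o$. Their endpoints $u,v\in\Gamma$ lie within distance 3 of $o$. It suffices to join $u$ to $v$ by a path of length at most 24 which stays at distance at least 1 from $o$.

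If $u$ and $v$ lie on the same side, follow that side, for a length of at most 6. Otherwise name them so that $u\in[x,z]$ and $v\in[y,z]$. If $d(u,z)\le8$, follow $\Gamma$ through $z$, for a length of at most $8+14$.

In the remaining case let $w\in[u,z]$ satisfy $d(u,w)=8$. Then
$$\begin{aligned}d(x,w)&=d(x,u)+8\ge d(x,o)+5,\\ d(y,w)&\ge d(y,z)-d(w,z)=d(y,v)+d(v,z)-d(u,z)+8\ge d(y,o)-1.\end{aligned}$$
So $d(x,w)+d(w,y)\ge d(x,y)+4$, and $w$ is not within distance 1 of $[x,y]$. It is therefore within distance 1 of a point $w'\in[y,z]$.

Go from $u$ to $w$ along $[x,z]$, then to $w'$ along a geodesic, and then to $v$ along $[y,z]$. This path has length at most $8+1+15$. Its first and last parts lie in $\Gamma$. Its middle part stays at distance at least 4 from $o$, since $d(o,w)\ge5$. □
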